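# Typical Versus Mean Number of Local Minimizers in Capped Frobenius Norm Tensor Ring Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many local minimizers the capped Frobenius norm has near the true tensor. We consider large cubical tensors of fixed order $N\ge3$ and fixed tensor ring rank, with bounded and well-conditioned cores. The tensor has side $I$ and $d$ degrees of freedom, and at least $I^{2+\eta}$ well-spread entries are observed in independent noise with a symmetric, regular density $f$. The cap $\theta$ is bounded and retains a noise mass $q\ge1/2$. The answer is governed by $\rho=2\theta f(\theta)/q$. For sufficiently small $\rho>0$, the number $Z$ of nondegenerate local minimizers in a fixed neighborhood of the truth satisfies $\log_2Z=(1+O(\sqrt\rho))\rho d$ with probability exponentially close to one. The mean of $Z$ is $(1-\rho)^{-d+o(d)}$ for every $\rho\in(0,1)$, so for small $\rho$ it exceeds the typical value exponentially. We also obtain explicit high-probability bounds for $\rho\le0.79$. In Gaussian noise with a cap of three standard deviations, they read $2^{0.022d}\le Z\le2^{0.039d}$, even when every entry is observed. All these minimizers have the same error on the observed entries to first order.**

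***Index Terms*—Capped Frobenius norm, Kac–Rice formula, local minimizers, robust tensor completion, tensor ring.**

## I. Introduction

Tensor completion estimates a multiway array from some of its entries by fitting a low-rank model, such as a tensor ring [2]. To protect the fit against gross errors, Li et al. [1] replace each squared residual $r^2$ by $\min(r^2,\theta^2)$. Their algorithm, CFN-RTC, sets the cap $\theta$ from the median absolute deviation of the residuals and updates the cores by proximal block coordinate descent. Its convergence analysis concerns critical points, and leaves open how many candidates for the limit there are.

One might expect a single candidate near the truth once the data are plentiful. This is the case in regression with smooth robust losses [3]. The capped loss, however, has a concave corner.

The following heuristic explains the effect of the corner. An entry at the cap with leverage $\ell_i$ reduces its own residual by about $\theta\ell_i/q$ when it is kept, where $q$ is the fraction of entries kept. If its noise falls in a window of this width, then keeping it and rejecting it are both self-consistent. The leverages sum to the number $d$ of degrees of freedom. Hence about $\rho d$ entries are undecided, with $\rho=2\theta f(\theta)/q$, however many are observed. This suggests $2^{\rho d}$ local minimizers.

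A first-moment calculation cannot confirm this number, because rare samples with many undecided entries dominate the mean. Moreover, the undecided entries interact through the cores. In this work we overcome both difficulties. Under the assumptions of Section II-B, our contributions are as follows.

1) For small $\rho$, we determine the typical exponent with its sharp leading constant: $\log_2Z=(1+O(\sqrt\rho))\rho d$.
2) For all $\rho\in(0,1)$, we determine the exponent of the mean in growing dimension. For small $\rho$, it is strictly larger than the typical exponent.
3) For $\rho\le0.79$, we give an explicit exponential lower bound that holds with high probability. This range includes the default cap of [1] in Gaussian noise.
4) We show that all these minimizers are equally accurate to first order. They are fixed points of CFN-RTC, including its cap update, when $\theta$ is below the value that the median rule assigns to the noise.

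Section II describes the model and earlier work. Section III states the results and the lemmas behind them. Section IV evaluates the bounds, and Section V concludes. The proofs are in the appendices.

## II. Background

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\mathrm{Id}$ is the identity, and $\times_n$ is the mode-$n$ product. A *slice* is a pair $s=(n,l)$ consisting of a mode and an index. An entry $i=(l_1,\ldots,l_N)$ lies in the $N$ slices $(n,l_n)$, and we write $s\in i$ for these.

The parameters $N\ge3$, $R\ge1$, $\mu\ge2$, $\eta>0$, $\theta>0$ and the density $f$ are fixed, while $I\to\infty$. Positive constants $K,K_1,K_2,\ldots$ depend only on $(N,R,\mu)$. Positive constants $c,C$ may depend on all fixed parameters. The unnumbered constants may change from line to line, and $\tilde O$ hides constants and powers of $\log m$.

### B. Model and Assumptions

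Cores $\mathcal Y_n\in\mathbb R^{R\times I\times R}$ define the tensor $h(\mathcal Y_1\cdots\mathcal Y_N)$, whose entries are $\mathrm{tr}(\mathcal Y_1(:,l_1,:)\cdots\mathcal Y_N(:,l_N,:))$. Let $\mathcal X^*$ be generated by the true cores. We observe $\mathcal M(i)=\mathcal X^*(i)+z_i$ on a set $\Phi$ of $m$ entries with indicator tensor $\Omega$. The objective of [1] is

$$\|\mathcal M_\Omega-h(\mathcal Y_1\cdots\mathcal Y_N)\odot\Omega\|_{CF}^2,\qquad \|\mathcal W\|_{CF}^2=\sum_i\min(\mathcal W(i)^2,\theta^2).\tag{1}$$

Let $U_n\in\mathbb R^{I\times R^2}$ have the vectorized lateral slices of the $n$th true core as its rows. We assume the following.

**A1.** The rows of each $U_n$ have norm at most $\mu$, and $\sigma_{\min}(U_n)\ge\sqrt I/\mu$.

**A2.** We have $m\ge I^{2+\eta}$, and two distinct slices share at most $\mu m/I^2$ observed entries. Every $\mathcal W$ in the range of the differential $Dh$ at the true cores satisfies $\|\mathcal W_\Omega\|_F^2\ge m\|\mathcal W\|_F^2/(\mu I^N)$.

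**A3.** The $z_i$ are independent with an even Lipschitz density $f$ that is positive and $C^2$ near zero. Moreover, $\theta\le\mu$ and

$$q:=\int_{-\theta}^{\theta}f\ge\frac12,\qquad \rho:=\frac{2\theta f(\theta)}{q}\in(0,1).$$

We put $\kappa=q(1-\rho)$. By A2, each slice contains at most $\mu m/I$ observed entries. The full mask satisfies A2 with $\eta\le N-2$. Independent sampling at any fixed ratio satisfies it with $\eta=1/2$, with probability tending to one (Appendix A). Centered Gaussian densities and their finite mixtures satisfy A3 whenever $\theta\le\mu$ and $q\ge1/2$.

Different cores can generate the same tensor, so we first remove this redundancy. Write $\mathcal X^*=\mathcal T\times_1U_1\cdots\times_NU_N$, where $\mathcal T$ is the coefficient tensor of the form $\mathrm{tr}(Y_1\cdots Y_N)$. Consider perturbations $U_n+\Delta_n$, and let $\Delta_s$ be the row of $\Delta$ that belongs to slice $s$. Define

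$$\mathcal N=\Big\{(B_n)_n:\sum_n\mathcal T\times_nB_n=0\Big\},\qquad \mathcal V=\{\Delta:(U_n^+\Delta_n)_n\perp\mathcal N\},$$

where the $B_n$ are $R^2\times R^2$ matrices. Then $d:=\dim\mathcal V=NR^2I-O(1)$.

By Lemma 1 below, there are linear coordinates $x\in\mathbb R^d\mapsto\Delta(x)\in\mathcal V$ with $\|(Dh\,\Delta(x))_\Omega\|_F=\|x\|$. Let $e_i(x)$ be entry $i$ of the perturbed tensor minus $\mathcal X^*(i)$. Put

$$r_i(x)=z_i-e_i(x),\qquad a_i(x)=\nabla e_i(x),\qquad a_i=a_i(0),\qquad i\in\Phi.$$

Let $A(x)$ have rows $a_i(x)^T$, so that $A=A(0)$ has orthonormal columns. The objective becomes $F(x)=\sum_i\min(r_i(x)^2,\theta^2)$. We study it on

$$\mathcal D=\{x:\max_s\|\Delta_s(x)\|<\delta_0\},$$

where $\delta_0>0$ is a sufficiently small constant. Finally, put $\ell=d/m$, $\omega_i(u)=\sum_{s\in i}\|\Delta_s(u)\|$, and $\omega(u)=\max_i\omega_i(u)$.

*Lemma 1:* Under A1 and A2, the following statements hold.

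1) For $\Delta\in\mathcal V$, we have $\|(Dh\,\Delta)_\Omega\|_F^2\ge m\|\Delta\|^2/(KI)$.
2) For $x\in\mathcal D$ and $k\le3$, we have $|D^ke_i(x)[u_1,\ldots,u_k]|\le K\prod_j\omega_i(u_j)$. Also, $\omega_i(u)\le K\sqrt\ell\|u\|$ and $\sum_i\omega_i(u)^2\le K\|u\|^2$. Consequently,
$$\|A(x)-A\|\le K\omega(x),\quad \|a_i(x)-a_i\|\le K\sqrt\ell\,\omega(x),\quad \|e(x)-Ax\|\le K\omega(x)\|x\|.$$
3) Distinct points of $\mathcal D$ give distinct tensors. A point of $\mathcal D$ locally minimizes $F$ if and only if its cores locally minimize (1) among all cores.

The proof is given in Appendix A.

The *inliers* at $x$ are the entries with $|r_i(x)|<\theta$, and a *tie* is an entry with $|r_i(x)|=\theta$. A local minimizer is *nondegenerate* if it has no ties and a positive definite Hessian. We denote by $Z$ the number of nondegenerate local minimizers of $F$ in $\mathcal D$. Lemma 2 shows that there are no others with overwhelming probability.

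### C. Related Work

Spurious local minimizers are known to be absent in regularized positive semidefinite matrix completion [4] and in regression with smooth robust losses [3]. Wang et al. [5] show that a benign population landscape need not pass to a nonsmooth empirical risk. Krivulin [6] counts the local minimizers of least median of squares regression by a deterministic argument.

The Kac–Rice formula gives expressions or upper bounds for the mean number of critical points of smooth empirical risks with Gaussian covariates [7]–[9]. As stressed in [8], the mean need not describe a typical sample. The two agree on the exponential scale for pure spherical spin glasses at low energies [11]. Fyodorov et al. [10] express the mean number of equilibria of a pinned elastic line as a ratio of determinants, and leave the typical number open. Our mean $(q/\kappa)^d$ is a ratio of the same kind. We know of no earlier determination of the typical exponent for the capped loss.

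Two further ideas are borrowed. Stability under changing one decision is the coordinate-wise optimality of [12]. Counting solutions through the bits that each one reveals is reminiscent of the coding lemma of [13].

## III. Main Results

### A. Number of Local Minimizers

The first theorem gives the typical count.

*Theorem 1:* Assume A1–A3. There are $\rho_0>0$ and $K$, depending only on $(N,R,\mu)$, with the following property. If $\rho\le\rho_0$, then for all large $I$, with probability at least $1-e^{-cd}$,

$$\Big|\frac1d\log_2Z-\rho\Big|\le K\rho^{3/2}.\tag{2}$$

The proof is given in Appendix E.

The second theorem does not require small $\rho$. For $0<\rho\le0.79$, we have $0<2\rho+\log(1-\rho)<\rho$. Hence there is a unique $\alpha\in(0,\rho)$ with

$$\alpha\log(e\rho/\alpha)=2\rho+\log(1-\rho).\tag{3}$$

*Theorem 2:* Assume A1–A3.

1) We have $\mathbb EZ=(1-\rho)^{-d}e^{o(d)}$.
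2) Let $\rho\le0.79$ and fix $\gamma>0$. For all large $I$, with probability at least $1-e^{-cd}$, where $c$ also depends on $\gamma$,
$$\alpha-\gamma\le\frac1d\log_2Z\le-\log_2(1-\rho)+\gamma.\tag{4}$$

The proof is given in Appendices C and D.

Since $-\log_2(1-\rho)>1.44\rho$, the two theorems show that $Z/\mathbb EZ$ is typically exponentially small when $\rho$ is small.

### B. Development of the Count

We first show that every local minimizer lies in a small ball. Put

$$\ell_i=\|a_i\|^2,\quad \beta=d^2/m,\quad T=d\log^2m,\quad \delta=\sqrt\beta\log^3m,\quad \mathcal B=\{x:\|x\|<\sqrt d\log^2m\}.$$

Then $\sum_i\ell_i=d$ and $\ell_i\le K\ell$. Since $\beta\le Cd^{-\eta}$ and $m\le Cd^N$, any positive power of $\beta$ times any power of $\log m$ tends to zero. By Lemma 1, the closed ball $\bar{\mathcal B}$ lies in $\mathcal D$, and on it $\omega(x)=o(\delta)$ and $|e_i(x)|\le\delta/4$.

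Only entries of the *shell* $\Sigma=\{i:||z_i|-\theta|\le\delta\}$ can therefore change status within $\bar{\mathcal B}$. We call $J\subset\Phi$ *compatible* if it agrees with $\{i:|z_i|<\theta\}$ outside $\Sigma$. Let $H_J(x)$ be half the Hessian of $\sum_{i\in J}r_i(x)^2$.

Let $g(t)=t\mathbf 1\{|t|<\theta\}$. Fix a smooth function $\chi$ with $\mathbb E\chi(z_i)=1$, supported inside a subinterval of $(-\theta/2,\theta/2)$ on which $f$ is positive and $C^2$. Define

$$G(x)=\sum_ig(r_i(x))a_i(x),\qquad b=\sum_{i\notin\Sigma}g(z_i)a_i,\qquad Q(x)=\sum_i\chi(z_i)a_i(x)a_i^T.$$

Away from ties, $\nabla F=-2G$.

*Lemma 2:* There is an event $\mathcal G$ of probability at least $1-e^{-T}$ on which the following statements hold.

1) For all $u$, we have $\sum_{i\in\Sigma}\omega_i(u)^2\le C\delta\|u\|^2$.
2) For $x\in\mathcal D$, at most $T$ entries satisfy $||r_i(x)|-\theta|\le\ell\log m$, and $\|G(x)+\kappa x\|\le\kappa\|x\|/2+C\sqrt T$.
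3) We have $\|b\|\le C\sqrt T$, and $\|G(x)+\kappa x-b\|=\tilde O(\beta^{1/4}\sqrt d)$ on $\bar{\mathcal B}$.
4) On $\bar{\mathcal B}$, both $\|Q(x)-\mathrm{Id}\|$ and $\|H_J(x)-q\,\mathrm{Id}\|$ are $\tilde O(\sqrt\beta)$, uniformly over compatible $J$.
5) Every tie has $a_i(x)\ne0$. Every local minimizer in $\mathcal D$ is nondegenerate and lies in $\mathcal B$.

The proof is given in Appendix B.

For $x\in\bar{\mathcal B}$, define the *margin* of entry $i$ by

$$\tau_i(x)=\frac q\theta(|r_i(x)|-\theta)\quad\text{if }||r_i(x)|-\theta|\le\delta/2,$$

and by $\tau_i(x)=\infty$ otherwise. The margins depend only on $\Sigma$ and the noise values on $\Sigma$. At a *fixed* $x$ they are independent, and their finite parts have density $\rho+O(\delta)$. The next lemma transfers estimates from a fixed point to the local minimizers, which depend on the data.

*Lemma 3:* For a Borel set $E$, let $Z_E$ count the nondegenerate local minimizers $x\in\mathcal B$ with $\tau(x)\in E$. Then, uniformly in $E$,

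$$\mathbb EZ_E\le(1-\rho)^{-d}e^{o(d)}\sup_{x\in\mathcal B}\mathbb P(\tau(x)\in E)+e^{-T/4}.\tag{5}$$

The proof is given in Appendix C.

To produce local minimizers, we give each entry a slightly different cap and minimize globally. Let $\varepsilon=\beta^{1/9}$. Put $\lambda_i=(1-\varepsilon)\ell_i$ if $\ell_i\ge\varepsilon\ell$, and $\lambda_i=0$ otherwise. Then $\sum_i\lambda_i=d-o(d)$.

*Lemma 4:* Let $\xi\in\{-1,0,1\}^\Phi$ and $\theta_i=\theta(1+\xi_i\lambda_i/(2q))$. On $\mathcal G$, every minimizer $x$ of $\sum_i\min(r_i(x)^2,\theta_i^2)$ over $\bar{\mathcal B}$ is a nondegenerate local minimizer of $F$ in $\mathcal B$, and

$$|\tau_i(x)-\xi_i\lambda_i/2|>\lambda_i/2\quad\text{for all }i.\tag{6}$$

The proof is given in Appendix D.

For the upper bound in Theorem 1, we compare all local minimizers with one of them. For $S\subset\Phi$, let $\deg_S(s)$ be the number of entries of $S$ in slice $s$, and put $D_j=\max_{s\in j}\deg_S(s)$ for $j\in S$. We call $j$ *isolated* if $D_j=1$.

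*Lemma 5:* On $\mathcal G$, let $x_0$ and $x$ be local minimizers in $\mathcal B$, and let $S$ be the symmetric difference of their inlier sets. Then $x_0$ and $S$ determine $x$. For $j\in S$,

$$|\tau_j(x_0)|\le K_1\ell(D_j+|S|/I).\tag{7}$$

If $j$ is isolated, then

$$|\tau_j(x_0)|\le\ell_j+K_1\ell|S|/I+o(\ell).\tag{8}$$

Given a vector $\tau$, we call $S$ *admissible* if $|\tau_j|\le2K_1\ell(D_j+|S|/I)$ for all $j\in S$.

*Lemma 6:* Let the $\tau_i$ be independent with $\mathbb P(|\tau_i|\le y)\le3\rho y$ for all $y>0$, and let $\rho$ be below a constant depending only on $(N,R,\mu)$.

1) With probability at least $1-2e^{-3\rho d}$, every admissible set has at most $K_2\rho d$ entries.
2) The mean number of admissible sets without isolated entries is at most $2e^{K_3\rho^2d}$.

Lemmas 5 and 6 are proved in Appendix E.

### C. Consequences for CFN-RTC

An iteration of CFN-RTC has three steps. It replaces $\theta$ by $\min(\theta,\hat\theta)$, where $\hat\theta=1.4826\,\zeta\,\mathrm{Med}|r-\mathrm{Med}(r)|$ and $\zeta$ is a fixed multiplier. It then subtracts from the data the residuals that reach the cap. Finally, it updates each core by proximal least squares.

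*Corollary 1:* Assume A1–A3, and let $v=\int_{-\theta}^\theta t^2f(t)\,dt$. The following statements hold with probability tending to one.

1) Every local minimizer in $\mathcal D$ satisfies $\|e(x)\|^2=(v/\kappa^2+o(1))d$.
2) If $\mathbb P(1.4826\,\zeta|z_i|\le\theta)<1/2$, then every local minimizer in $\mathcal D$, together with the cap $\theta$, is a fixed point of the full iteration.
3) Let $\Theta$ be a compact interval of caps that satisfy A3 and $\rho\le0.79$. Then (4) holds simultaneously for all multiples of $2^{-\lfloor\sqrt d\rfloor}$ in $\Theta$. So does (2), if $\rho\le\rho_0$ on $\Theta$.

The proof is given in Appendix F. The constant $v/\kappa^2$ is the classical asymptotic variance of the skipped mean [14]. Statement 3 covers any data-dependent cap that falls in $\Theta$ and is stored with $\lfloor\sqrt d\rfloor$ fractional bits.

## IV. Numerical Values

For Gaussian noise of variance $\sigma^2$, the median rule targets $\theta=\zeta\sigma$, and [1] uses $\zeta=3$. Integration by parts gives $v=\sigma^2\kappa$. The squared error in Corollary 1 is therefore $1/\kappa$ times the value $\sigma^2d$ of linearized least squares.

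Table I evaluates the formulas; it is not a simulation. The two bounds are rounded outward.

TABLE I. EXPONENTS IN GAUSSIAN NOISE

| $\zeta$ | $\rho$ | Lower bound $\alpha$ | Upper bound $-\log_2(1-\rho)$ | Excess error $-10\log_{10}\kappa$ |
|---|---|---|---|---|
| 2 | 0.2263 | 0.119 | 0.371 | 1.32 dB |
| 3 | 0.02666 | 0.0223 | 0.0390 | 0.129 dB |
| 4 | 0.001071 | 0.00103 | 0.00155 | 0.005 dB |

At the default cap, there are exponentially many local minimizers, and each costs about 0.13 dB. This is consistent with the near-Frobenius accuracy reported in [1]. The table relies on Theorem 2 and Corollary 1 only. We have not computed $\rho_0$, so we do not claim that Theorem 1 applies at these particular values of $\zeta$.

## V. Conclusion

Under A1–A3 and for small $\rho$, the capped Frobenius norm typically has $2^{(1+O(\sqrt\rho))\rho d}$ local minimizers near the true tensor ring, whereas their mean number is $(1-\rho)^{-d+o(d)}$. Additional observations do not remove them, and they all have the same first-order error. We have not determined the exact typical exponent at a fixed $\rho$, the minimizers outside $\mathcal D$, or which minimizer CFN-RTC reaches from a given start.

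## Appendix A: Proof of Lemma 1

Write $\Delta_n=U_nB_n+\Delta_n^\perp$ with $U_n^T\Delta_n^\perp=0$. Then

$$Dh\,\Delta=\Big(\sum_n\mathcal T\times_nB_n\Big)\times_1U_1\cdots\times_NU_N+\sum_n\mathcal T\times_n\Delta_n^\perp\times_{j\ne n}U_j,\tag{9}$$

and the $N+1$ terms are mutually orthogonal.

Each unfolding of $\mathcal T$ has full row rank, because $\mathrm{tr}(YM)=0$ for all $M$ forces $Y=0$. Also, $\|\sum_n\mathcal T\times_nB_n\|_F\ge\|B\|/K$ for $B\perp\mathcal N$. Thus A1 gives $\|Dh\,\Delta\|_F^2\ge I^{N-1}\|\Delta\|^2/K$ on $\mathcal V$, and A2 gives statement 1.

It follows that $\|\Delta(u)\|^2\le K(I/m)\|u\|^2$. This bounds $\omega_i(u)$. It also bounds $\sum_i\omega_i(u)^2\le N(\mu m/I)\|\Delta(u)\|^2$. Each entry of the tensor is multilinear in $N$ bounded rows, which gives the derivative bounds. Integrating them along the segment from $0$ to $x$ completes statement 2.

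For small $\delta_0$, we have $\|A(x)-A\|\le1/2$ on the convex set $\mathcal D$, so $e$ is an injective immersion. If $\delta_0<1/\mu$, the perturbed matrices $U_n+\Delta_n$ have full column rank. At all such matrices, (9) shows that the kernel of $Dh$ has dimension $\dim\mathcal N$, so $h$ has constant rank $d$. By the constant rank theorem, nearby cores and nearby points of $\mathcal D$ parametrize the same piece of a $d$-dimensional manifold through open maps. This proves statement 3. ∎

The bound on $\|Dh\,\Delta\|_F$ also shows that a unit tensor in the range of $Dh$ has squared entries at most $KI^{1-N}$. The scalar and matrix Chernoff inequalities [15] then give A2 for independent sampling at a fixed ratio.

## Appendix B: Proof of Lemma 2

We use one standard estimate. Suppose that $V$ is a sum of independent centered vectors in $\mathbb R^d$. Suppose also that, in every unit direction, the summands are bounded by $L$ and have total variance at most $\sigma^2$. Bernstein's inequality and a net of the sphere give

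$$\|V\|\le C(\sigma\sqrt T+LT)\quad\text{with probability at least }1-e^{-3T}.\tag{10}$$

The same holds for symmetric matrices, with quadratic forms in place of linear forms.

*Statement 1.* An entry lies in $\Sigma$ with probability at most $C\delta$, and $\delta m/I\gg T$. By Chernoff's bound, each slice contains at most $C\delta m/I$ shell entries, except with probability $e^{-3T}$. Now sum $\omega_i(u)^2$ slice by slice, as in Appendix A.

*Statements 2 and 3 at a fixed $x$.* The number of entries with $||r_i(x)|-\theta|\le2\ell\log m$ has mean $O(d\log m)$. It therefore exceeds $T$ with probability at most $e^{-3T}$.

The function $\bar g(t)=\mathbb Eg(z_i-t)$ vanishes at zero and has the Lipschitz derivative

$$\bar g'(t)=\theta f(t+\theta)+\theta f(t-\theta)-\int_{t-\theta}^{t+\theta}f.$$

Hence $\bar g(t)=-\kappa t+O(t^2)$. By Lemma 1,

$$\|\mathbb EG(x)+\kappa x\|\le C\omega(x)\|x\|,$$

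which is at most $\kappa\|x\|/2$ for small $\delta_0$. By symmetry, $\mathbb Eb=0$.

Apply (10) to $G(x)-\mathbb EG(x)$ and to $b$, with $\sigma=C$ and $L=C\sqrt\ell$. Both have norm at most $C\sqrt T$.

For $x\in\bar{\mathcal B}$, the $i$th summand of $u^T(G(x)-b)$ has second moment at most $C\delta\omega_i(u)^2$. Indeed, it is $O(\omega_i(u))$ on the shell and $O(\delta\omega_i(u))$ off it. Applying (10) with $\sigma^2=C\delta$ gives statement 3 at $x$.

*Uniformity.* Since $\|x\|=\|Ax\|\le C\sqrt m$ on $\mathcal D$, both $\mathcal D$ and $\bar{\mathcal B}$ have $m^{-3}$-nets of size $e^{O(d\log m)}$. Take a union bound over these nets. In passing from a net point to a nearby $x$, at most $T$ entries change status. They change $G$ by at most $CT\sqrt\ell=\tilde O(\sqrt{\beta d})$, and the other entries change it by $O(m^{-2})$. This proves statements 2 and 3.

*Statement 4.* The matrix

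$$H_*=\sum_{|z_i|<\theta}\big(a_ia_i^T-z_i\nabla^2e_i(0)\big)$$

has mean $q\,\mathrm{Id}$, and $Q(0)$ has mean $\mathrm{Id}$. By (10) with $\sigma^2=L=C\ell$, both deviate from their means by $\tilde O(\sqrt\beta)$.

In $u^T(H_J(x)-H_*)u$, an entry off the shell contributes $O(\omega(x)\omega_i(u)^2)$, and a shell entry contributes $O(\omega_i(u)^2)$. The total is $O(\delta)\|u\|^2$ by Lemma 1 and statement 1. Similarly, $\|Q(x)-Q(0)\|\le C\omega(x)$.

*Statement 5.* By Sard's theorem, the numbers $z_i\pm\theta$ are almost surely regular values of $e_i$. This gives the first assertion.

The function $F$ is the minimum over $J\subset\Phi$ of the polynomials $\sum_{i\in J}r_i^2+\sum_{i\notin J}\theta^2$. At a local minimizer, every polynomial that attains the minimum has zero gradient. A tie $i$ would thus force $a_i(x)=0$, so there are no ties and $G(x)=0$. Statement 2 gives $\|x\|\le C\sqrt T$, and statement 4 gives a positive definite Hessian. ∎

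## Appendix C: Proofs of Lemma 3 and Theorem 2, Statement 1

We need a crude deterministic bound. By Warren's theorem [16], $k\ge d$ real polynomials of degree at most $N$ in $d$ variables have at most $(4eNk/d)^d$ strict sign patterns. Apply this to the polynomials $r_i\pm\theta$. For each pattern, Bézout's theorem allows at most $(2N)^d$ nonsingular zeros of the gradient. Hence, for all data,

$$Z\le e^{Cd\log m}.\tag{11}$$

*Step 1: Perturbing the small noise values.* Let $\mathcal U$ be the centered ball of radius $\varrho=\beta^{1/8}\sqrt d$ in $\mathbb R^d$. For $u\in\mathcal U$, put

$$t_i=a_i^Tu,\qquad z_i^u=z_i+\chi(z_i)t_i.$$

Since $|t_i|\le K\sqrt\beta$, the map $z\mapsto z^u$ is a diffeomorphism. It moves only values in $(-\theta/2,\theta/2)$, and keeps them in that interval. Thus it preserves the inliers, ties and margins at every $x\in\mathcal B$.

A change of variables gives $\mathbb EZ_E(z)=\mathbb E[Z_E(z^u)\Lambda]$, where

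$$\log\Lambda=\sum_i\log\frac{f(z_i^u)(1+\chi'(z_i)t_i)}{f(z_i)}=\sum_it_i\frac{(\chi f)'}{f}(z_i)+O(\|u\|^2).$$

The variables $((\chi f)'/f)(z_i)$ are bounded and centered, and $\sum_it_i^2=\|u\|^2$. By Hoeffding's bounds, $\mathbb E\Lambda^2\le e^{C\varrho^2}$, and $|\log\Lambda|\le C\varrho\sqrt T=o(d)$ outside an event of probability $e^{-T}$.

By (11) and the Cauchy–Schwarz inequality, that event and $\mathcal G^c$ contribute $O(e^{-T/3})$. Averaging over $u$, we obtain

$$\mathbb EZ_E=e^{o(d)}\,\mathbb E\Big[\frac{\mathbf 1_{\mathcal G}}{|\mathcal U|}\int_{\mathcal U}Z_E(z^u)\,du\Big]+O(e^{-T/3}).\tag{12}$$

*Step 2: The area formula.* Fix $z\in\mathcal G$. The points with a tie form a closed null set. At any other $x\in\mathcal B$, stationarity for the data $z^u$ reads $G(x)+Q(x)u=0$. Equivalently,

$$u=\phi(x):=-Q(x)^{-1}G(x).$$

By Lemma 2, $\phi(x)=\kappa x-b+o(\varrho)$ uniformly on $\mathcal B$.

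Suppose that $u=\phi(x)\in\mathcal U$, and let $J$ be the inlier set at $x$. Half the Hessian of the objective for the data $z^u$ is

$$H^u=H_J(x)-\sum_i\chi(z_i)t_i\nabla^2e_i(x)=q\,\mathrm{Id}+o(1).$$

Hence $x$ is a nondegenerate local minimizer for these data. Differentiating $G+Q\phi=0$ gives $D\phi=Q^{-1}H^u$, whose determinant is $q^de^{o(d)}$. The area formula [17] now yields

$$\int_{\mathcal U}Z_E(z^u)\,du=q^de^{o(d)}\,\big|\{x\in\mathcal B:\phi(x)\in\mathcal U,\ \tau(x)\in E\}\big|.\tag{13}$$

Take $E$ to be the whole space. Up to a null set, the set in (13) lies between two balls with center $b/\kappa$ and radii $(1\pm o(1))\varrho/\kappa$. Both are contained in $\mathcal B$. Thus (12) gives $\mathbb EZ_E=(q/\kappa)^de^{o(d)}$. Since $Z=Z_E$ on $\mathcal G$, the bound (11) completes the proof of Theorem 2, statement 1.

*Step 3: Separating the margins from $b$.* Put $z_i'=z_i$ for $i\notin\Sigma$. For $i\in\Sigma$, draw $z_i'$ independently from $f$ conditioned on $||z_i'|-\theta|>\delta$. Then $z'$ is independent of $\Sigma$ and of the values on $\Sigma$. Hence $b'=\sum_ig(z_i')a_i$ is independent of the margins.

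Given $z\in\mathcal G$, the difference $b'-b=\sum_{i\in\Sigma}g(z_i')a_i$ is centered. By Lemma 2, statement 1, and (10), its norm is $\tilde O(\beta^{1/4}\sqrt d)=o(\varrho)$ except with probability $e^{-T}$. For each $x\in\mathcal B$, it follows that

$$\mathbb P(\mathcal G,\ \phi(x)\in\mathcal U,\ \tau(x)\in E)\le\mathbb P(\tau(x)\in E)\,\mathbb P\big(\|\kappa x-b'\|\le(1+o(1))\varrho\big)+e^{-T}.$$

The last probability integrates over $x\in\mathbb R^d$ to $|\mathcal U|\kappa^{-d}e^{o(d)}$. Since $|\mathcal B|/|\mathcal U|=e^{O(d\log m)}$, substitution into (12) and (13) proves (5). ∎

## Appendix D: Proofs of Lemma 4 and Theorem 2, Statement 2

*Proof of Lemma 4:* For $J\subset\Phi$, put $F_J=\sum_{i\in J}r_i^2+\sum_{i\notin J}\theta_i^2$. The perturbed objective is $\min_JF_J$. Now take $J=\{i:|r_i(x)|<\theta_i\}$. Then $x$ minimizes $F_J$ on $\bar{\mathcal B}$, so $x^T\nabla F_J(x)\le0$.

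Since $|\theta_i-\theta|\le C\ell$, Lemma 2, statement 2, gives $-\nabla F_J(x)/2=G(x)+O(T\sqrt\ell)$. The same statement then gives $\|x\|\le C\sqrt T$. Thus $x$ is interior and $\nabla F_J(x)=0$.

Suppose that (6) fails at $i$. Then $|r_i(x)|=\theta+O(\ell)$, and $J'=J\triangle\{i\}$ is compatible. At $x$,

$$F_{J'}-F_J=|r_i^2-\theta_i^2|,\qquad \nabla F_{J'}=\pm2r_ia_i(x).$$

The step $-\nabla F_{J'}(x)/(2q)$ has length $O(\sqrt\ell)$ and stays in $\mathcal B$. By Lemma 2, statement 4, it lowers $F_{J'}$ by $(1+\tilde O(\sqrt\beta))r_i^2\|a_i(x)\|^2/q$. By the minimality of $x$, this decrease is at most $|r_i^2-\theta_i^2|$. In terms of the margin,

$$|\tau_i(x)-\xi_i\lambda_i/2|\ge(1-\tilde O(\sqrt\beta))\|a_i(x)\|^2/2.$$

If $\lambda_i>0$, then Lemma 1 gives $\|a_i(x)\|^2\ge\ell_i-\tilde O(\sqrt\beta)\ell\ge(1-o(\varepsilon))\ell_i$. The right side then exceeds $\lambda_i/2$, a contradiction. If $\lambda_i=0$, then $i$ is a tie with $a_i(x)=0$, which contradicts Lemma 2, statement 5. This proves (6).

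By (6), the numbers $|r_i|-\theta$ and $|r_i|-\theta_i$ are nonzero and have the same sign. Hence $F-F_J$ is constant near $x$. Since $H_J(x)$ is positive definite, $x$ is a nondegenerate local minimizer of $F$. ∎

*Proof of Theorem 2, statement 2:* The upper bound follows from statement 1 and Markov's inequality.

For the lower bound, fix $0<w<\alpha$ and put

$$W(\tau)=\#\{i:\lambda_i>0,\ |\tau_i|\le\lambda_i\}.$$

For $\xi\in\{-1,1\}^\Phi$, let $E_\xi$ consist of the vectors that satisfy (6) and $W\le wd$. Condition (6) forbids $\xi_i\tau_i\in[0,\lambda_i]$. The entries counted by $W$ must therefore have $\xi_i\tau_i\in[-\lambda_i,0)$.

At a fixed $x$, each of these two intervals has probability $(\rho+o(1))\lambda_i$. With $t=w/\rho<1$, independence gives

$$\mathbb P(\tau(x)\in E_\xi)\le t^{-wd}\prod_i\big(1-(2-t)(\rho+o(1))\lambda_i\big)\le e^{d[w\log(e\rho/w)-2\rho]+o(d)}.$$

Since $w<\alpha$, (3) and (5) give $\mathbb EZ_{E_\xi}\le e^{-cd}$ uniformly in $\xi$. By Markov's inequality, with probability at least $1-2e^{-cd}$, at least half of the sign vectors have $Z_{E_\xi}=0$.

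On $\mathcal G$, Lemma 4 assigns to each of these sign vectors a local minimizer $x$ with $W(\tau(x))>wd$. This minimizer reveals $\xi_i=-\mathrm{sgn}\,\tau_i(x)$ on all entries counted by $W$. It can therefore be assigned to at most a fraction $2^{-wd}$ of all sign vectors. Hence $Z\ge2^{wd-1}$. ∎

## Appendix E: Proofs of Lemmas 5 and 6 and Theorem 1

*Proof of Lemma 5:* Let $J$ be the inlier set of $x$, which is determined by $x_0$ and $S$. The function $\sum_{i\in J}r_i^2$ is strictly convex on $\mathcal B$ and stationary at $x$. Hence $J$ determines $x$.

Let $\bar H$ and $\bar a_j$ be the averages of $H_J$ and $a_j(\cdot)$ over the segment from $x_0$ to $x$. Subtracting the two stationarity equations gives

$$\bar H(x-x_0)=\sum_{i\in S}\pm r_i(x_0)a_i(x_0).$$

For $j\in S$, the absolute residual crosses $\theta$ on this segment. Therefore

$$||r_j(x_0)|-\theta|\le|\bar a_j^T(x-x_0)|=|e_j(x)-e_j(x_0)|\le\delta/2.$$

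In particular, $|r_i(x_0)|=\theta+o(1)$ on $S$, and

$$|\tau_j(x_0)|\le(q+o(1))\sum_{i\in S}|\bar a_j^T\bar H^{-1}a_i(x_0)|.\tag{14}$$

By Lemmas 1 and 2, every summand is at most $K\ell$, and the summand with $i=j$ equals $\ell_j/q+o(\ell)$. At most $ND_j$ entries of $S$ share a slice with $j$. It remains to bound the other summands by $K\ell/I$.

We work in the space of all perturbations $\Delta$, with one block for each slice. Call a matrix *diffuse* if all its blocks have norm at most $K/I$. Sums and products of diffuse matrices are diffuse, and so are their products with bounded block-diagonal matrices.

Let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$. This space has bounded dimension, and its elements have the form $(U_nC_n)_n$. By A1, its unit vectors have blocks of norm at most $K/\sqrt I$. Hence $\Pi$ is diffuse.

Let $\mathsf H$ be $I/(2m)$ times the Hessian of $\sum_{i\in J}r_i^2$ with respect to $\Delta$, averaged over the segment. The residuals in $J$ are bounded by $2\theta\le2\mu$. By A2, $\mathsf H$ is a bounded block-diagonal matrix $\mathsf D$ plus a diffuse matrix. Thus

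$$\mathsf M:=(\mathrm{Id}-\Pi)\mathsf H(\mathrm{Id}-\Pi)+\Pi=\mathsf D+\mathsf E,$$

where $\mathsf E$ is diffuse.

Since $\bar H\succeq\mathrm{Id}/4$, Lemma 1 gives $\mathsf M\succeq\mathrm{Id}/K$. Comparing diagonal blocks gives $\mathsf D\succeq\mathrm{Id}/(2K)$ for large $I$. Now

$$\mathsf M^{-1}=\mathsf D^{-1}-\mathsf D^{-1}\mathsf E\mathsf D^{-1}+\mathsf D^{-1}\mathsf E\mathsf M^{-1}\mathsf E\mathsf D^{-1}.$$

The block rows and columns of $\mathsf E$ have norm at most $K/\sqrt I$. Hence $\mathsf M^{-1}-\mathsf D^{-1}$ is diffuse.

Finally,

$$\bar a_j^T\bar H^{-1}a_i(x_0)=\frac Im\,\bar p_j^T(\mathsf M^{-1}-\Pi)p_i,$$

where $p_i$ is the gradient of entry $i$ with respect to $\Delta$ at $x_0$, and $\bar p_j$ is the averaged gradient of entry $j$. These vectors are bounded and supported on the slices of $i$ and of $j$, respectively. If the slices are disjoint, only the diffuse part contributes, and the value is at most $K/m\le K\ell/I$. Substitution into (14) gives (7) and (8). ∎

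*Proof of Lemma 6:* A set $S$ with $k$ entries is admissible with probability at most

$$\prod_{j\in S}K\rho\,\frac Im\,(D_j+k/I).\tag{15}$$

We sum (15) by encoding $S$. Order the slices by decreasing $\deg_S$, breaking ties in a fixed way. Assign each entry of $S$ to its first slice, whose degree is $D_j$. Let $n_s$ be the number of entries assigned to $s$. Call $s$ a *root* if $n_s=\deg_S(s)\ge1$. Every other slice of positive degree contains an entry assigned to an earlier slice.

Start a queue with the roots, in a fixed order. To process a slice, record $\deg_S(s)$, $n_s$, and the entries assigned to it. Then append the unseen slices of those entries, again in a fixed order. By induction along the degree order, every slice of positive degree is processed exactly once. The roots and the records therefore determine $S$.

The recorded degrees are positive and sum to $Nk$, so they allow at most $2^{Nk}$ sequences. Given these, the numbers $n_s$ allow at most $2^{(N+1)k}$ sequences. At slice $s$ there are at most $(\mu m/I)^{n_s}/n_s!$ choices of entries. At most $NI$ slices are processed, and $y^n/n!\le e^y$, so

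$$\prod_s\frac{(\deg_S(s)+k/I)^{n_s}}{n_s!}\le e^{2Nk}.$$

Consequently, the mean number of admissible sets with $k$ entries and $t$ roots is at most $\binom{NI}{t}(K\rho)^k$.

We always have $t\le k$. If $eK\rho\le1/2$, the mean number of admissible sets with at least $k_0$ entries is at most

$$e^{-k_0}\sum_t\binom{NI}t\sum_{k\ge t}(eK\rho)^k\le2e^{-k_0}(1+eK\rho)^{NI}.$$

Since $NI\le2d$, taking $k_0=K_2\rho d$ with $K_2$ large proves statement 1.

If no entry is isolated, every root has degree at least two, so $t\le k/2$. The mean number of such sets is at most

$$\sum_t\binom{NI}t\sum_{k\ge2t}(K\rho)^k\le2(1+K^2\rho^2)^{NI}.$$

This proves statement 2. ∎

*Proof of Theorem 1:* Take $\rho_0\le1/4$, so that $-\log(1-\rho)-\rho<\rho^2$. Write $\alpha=\rho(1-y)$. Equation (3) gives

$$\rho y^2/2\le\rho\big(y+(1-y)\log(1-y)\big)=-\log(1-\rho)-\rho<\rho^2.$$

Thus $\alpha>\rho-\sqrt2\,\rho^{3/2}$, and Theorem 2 gives the lower bound in (2).

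For the upper bound, let $x_0$ minimize $F$ over $\bar{\mathcal B}$. On $\mathcal G$, Lemma 4 with $\xi=0$ shows that $x_0$ is a nondegenerate local minimizer and that $\tau(x_0)$ belongs to

$$E_0=\{\tau:|\tau_i|>\lambda_i/2\text{ for all }i\}.$$

At a fixed $x$, we have $\mathbb P(\tau(x)\in E_0)=e^{-\rho d+o(d)}$. Applying (5) to $E\cap E_0$ gives the implication

$$\sup_{x\in\mathcal B}\mathbb P\big(\tau(x)\in E\mid\tau(x)\in E_0\big)\le2e^{-2\rho^2d}\quad\Longrightarrow\quad\mathbb P(\tau(x_0)\in E)\le e^{-cd}.\tag{16}$$

Conditioned on $E_0$, the margins at a fixed $x$ remain independent and satisfy the hypothesis of Lemma 6. Put $K_4=K_1K_2NR^2+1$. We claim that, with probability at least $1-e^{-cd}$, the vector $\tau(x_0)$ has the following properties.

1) Every admissible set has at most $K_2\rho d$ entries.
2) At most $e^{(K_3+2)\rho^2d}$ admissible sets have no isolated entries.
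3) The set $P=\{j:|\tau_j|\le\ell_j+K_4\rho\ell\}$ has at most $\rho d+K\rho^{3/2}d$ entries.

The first two follow from Lemma 6, Markov's inequality and (16). For the third, conditioned on $E_0$ at a fixed $x$, the size of $P$ is a sum of independent indicators. Its mean is at most

$$2(\rho+o(1))\sum_j(\ell_j-\lambda_j/2+K_4\rho\ell)=\rho d+2K_4\rho^2d+o(d)\le2\rho d$$

for small $\rho_0$. By Bernstein's inequality, it exceeds its mean by $4\rho^{3/2}d$ with probability at most $e^{-2\rho^2d}$. Thus (16) applies again, and the claim follows.

Now let $x$ be any local minimizer, with set $S$ as in Lemma 5. By (7), $S$ is admissible. Hence $|S|\le K_2\rho d\le I$ for small $\rho_0$. By (8), the isolated entries of $S$ lie in $P$.

Removing the isolated entries does not change $D_j$ for the remaining ones. Since $|S|/I\le1\le D_j$, inequality (7) shows that the remaining set is admissible, and it has no isolated entries. As $S$ determines $x$,

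$$Z\le2^{|P|}e^{(K_3+2)\rho^2d}\le2^{\rho d+K\rho^{3/2}d}.\qquad∎$$

## Appendix F: Proof of Corollary 1

*Statement 1.* On $\mathcal G$, every local minimizer satisfies $x=b/\kappa+o(\sqrt d)$ and $\|e(x)\|=(1+o(1))\|x\|$. The quantity $\|b\|^2$ is a quadratic form in independent, bounded, centered variables of variance $v-o(1)$. Its matrix is the rank-$d$ projector $AA^T$. It therefore has mean $(v-o(1))d$ and variance $O(d)$, and Chebyshev's inequality applies.

*Statement 2.* On $\mathcal B$, the residuals differ from the noise by $o(1)$ uniformly. The sample median of the noise tends to zero because $f(0)>0$. The hypothesis and the law of large numbers then give $\hat\theta\ge\theta$ throughout $\mathcal B$, with probability tending to one. The cap is thus unchanged.

At a local minimizer, Lemma 1, statement 3, shows that each proximal least-squares subproblem has zero gradient at the current core. These subproblems are strictly convex, so the cores are unchanged as well.

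*Statement 3.* On $\Theta$, the quantities $\theta$, $f(\theta)$ and $\kappa$ are bounded away from zero. Hence $\delta_0$, $\chi$ and all the preceding estimates can be chosen uniformly in the cap. A union bound over $O(2^{\sqrt d})$ caps, each with failure probability $e^{-cd}$, completes the proof. ∎
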